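\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\mh}{\mathfrak{h}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent\textbf{Proof}: }{\hfill$\Box$\medskip}

\begin{document}
\title{Exact rates for kernel estimators\\ with location dependent bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform in bandwidth laws of the logarithm bound from above the maximal deviation of a kernel estimator whose bandwidth is chosen from the data at each point. We determine how small this deviation can be. We work with a VC type class having $p>2$ moments, a compactly supported kernel satisfying a nondegeneracy condition (nonnegativity suffices), and bandwidths in $[n^{-a},n^{-b}]$, where $0<b<a<(1-2/p)/d$. The supremum over locations of the infimum over bandwidths of the standardised deviation then converges almost surely, with no logarithmic normalisation. The limit is determined by the persistence exponent of a stationary Gaussian process. For the uniform kernel it is the largest zero of a Hermite function. We also find the exact rate for narrower ranges, and the exact constant for bandwidth functions with an $n^\gamma$-Lipschitz logarithm. This shows that a corollary of Varron and Van Keilegom needs a regularity condition, and supplies one that is sharp on the polynomial scale. Finally, for a twice continuously differentiable regression function and an even unimodal kernel, we find the exact uniform error, bias included, of the Nadaraya--Watson estimator whose bandwidth at each point is chosen in such a range with knowledge of the truth. For the Epanechnikov kernel this knowledge brings no first order gain over nonrandom bandwidths.
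\end{abstract}

\noindent{\large Key Words:} Local empirical processes, local bandwidth selection, persistence exponents, slow points, empirical likelihood.

\section{Introduction and statement of the main results}

Let $(Y,Z),(Y_1,Z_1),(Y_2,Z_2),\ldots$ be independent and identically distributed in $\R^{d'}\times\R^d$, and let $f_Z$ be the density of $Z$. To each member $g$ of a class $\GG$ of functions from $\R^{d'}$ to $\R^k$ attach coefficients $c_g(z)\in\R^k$ and $d_g(z)\in\R$, and put $F_{g,z}(y):=\langle c_g(z),g(y)\rangle+d_g(z)$. For a kernel $K$ and a bandwidth $h$, set
\begin{equation}\label{V}
V_n(g,h,z):=\frac{1}{\|K\|_2\sqrt{nh^df_Z(z)}}\sum_{i=1}^n\Big[F_{g,z}(Y_i)K\Big(\frac{Z_i-z}{h}\Big)-\E\, F_{g,z}(Y)K\Big(\frac{Z-z}{h}\Big)\Big].
\end{equation}
This is the standardised random error of the usual kernel estimators of densities, regression functions and conditional probabilities. Einmahl and Mason (2000) proved that its supremum over $g\in\GG$ and over $z$ in a compact set $H$ is asymptotic to an explicit multiple of $\sqrt{2\log h^{-d}}$. Bounds uniform in $h$ were obtained by Einmahl and Mason (2005) and Dony and Einmahl (2006). Varron and Van Keilegom (2011) found the exact constant.

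Such results are meant to be applied to a bandwidth $\bar h_n(z)$ that depends on the sample and on the location. However, a supremum over $h$ controls the resulting error from one side only. The other side is governed by
\begin{equation}\label{I}
I_n:=\sup_{g\in\GG,\ z\in H}\ \inf_{h_n\le h\le\mh_n}|V_n(g,h,z)|.
\end{equation}
Theorem \ref{T2} gives the exact almost sure behaviour of $I_n$. When $\mh_n/h_n$ is a positive power of $n$, the logarithm disappears and $I_n$ converges. Theorem \ref{T3} shows how much of the logarithm returns when $\bar h_n(\cdot)$ has to be regular. Theorem \ref{T4} includes the bias, and finds the smallest uniform error that any local bandwidth can give to the Nadaraya--Watson estimator. Section \ref{ex} computes the constants for the uniform kernel. The proofs occupy Sections \ref{P2} to \ref{PEL}.

\subsection{A result of Varron and Van Keilegom}

Throughout, $|\cdot|$ is the maximum norm on $\R^d$, the nonempty compact set $H$ is the closure of its interior, and $O\supset H$ is open. A class with envelope $G$ is of \emph{VC type} if it is pointwise measurable and there are $C,v$ such that, for all $\e\in(0,1)$ and all probability measures $Q$ with $QG^2<\infty$, it is covered by $C\e^{-v}$ balls of $L^2(Q)$ of radius $\e\|G\|_{Q,2}$. Pointwise measurable VC subgraph classes have this property. Our assumptions are as follows.

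\begin{description}
\item[$(Hf)$] On $O$, the density $f_Z$ is continuous and bounded away from $0$ and $\infty$, and the law of $Y$ given $Z=z$ is continuous in $z$ for the total variation distance.
\item[$(HG)$] The coordinate classes of $\GG$ are of VC type, with an envelope $G\ge1$ such that $\sup_{z\in O}\E(G^p(Y)\mid Z=z)<\infty$ for some $p\in(2,\infty)$.
\item[$(H\CC)$] The functions $c_g,d_g$ are continuous on $H$ and bounded there uniformly in $g$.
\item[$(HK1)$] $K$ is bounded, vanishes off $[-1/2,1/2]^d$ and has integral one. Its translates and dilates form a class of VC type with constant envelope. For $\lambda\in[1/2,2]$ and $x\in\R^d$, $\int|K(\lambda u+x)-K(u)|\,du\le C(|\lambda-1|+|x|)$.
\item[$(HV)$] The sequences $h_n\le\mh_n$ are eventually nonincreasing, $nh_n^d$ and $n\mh_n^d$ are eventually nondecreasing, and
\[h_n=n^{-a+o(1)},\qquad \mh_n=n^{-b+o(1)},\qquad 0<b\le a<(1-2/p)/d.\]
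\end{description}
The last condition in $(HK1)$ follows from bounded variation. For bounded classes $p$ is arbitrary, so any $a<1/d$ is allowed. Write
\[\Delta^2(g,z):=\E\big(F_{g,z}^2(Y)\mid Z=z\big),\qquad \Delta(\GG):=\sup_{g\in\GG,\,z\in H}\Delta(g,z),\]
and suppose that $\Delta(\GG)>0$. The following result was proved under bandwidth conditions weaker than $(HV)$.

\begin{theo}[Varron, Van Keilegom, 2011]\label{T1}
Suppose in addition that $(Y,Z)$ has a density continuous in $z$, that the classes above are VC subgraph, that $K$ has bounded variation, that $c_g,d_g$ are uniformly bounded and uniformly equicontinuous on $O$, and that $h_n=o(\mh_n)$. Then, almost surely,
\[\lim_{n\to\infty}\ \sup_{g\in\GG,\,z\in H}\ \sup_{h_n\le h\le\mh_n}\frac{|V_n(g,h,z)|}{\sqrt{2\log h^{-d}}}=\Delta(\GG).\]
\end{theo}

Corollary 1 of that paper asserts that the Nadaraya--Watson estimator obeys the same exact law with any random bandwidth $\bar h_n(z)$ lying between two suitable powers of $n$. Theorem \ref{T1} does give the upper bound. The equality can fail, as Remark \ref{stat} below shows.

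\subsection{The infimum over the bandwidth}

Let $B$ be a Gaussian white noise on $\R^d$, and define
\[e_t(u):=e^{dt/2}K(e^tu)/\|K\|_2,\qquad X(t):=\int e_t\,dB,\qquad \rho(t):=\langle e_0,e_t\rangle.\]
The process $X$ is stationary with covariance $\rho$. By $(HK1)$ we have $|\rho(t)|\le Ce^{-d|t|/2}$ and $1-\rho(t)\le C|t|$, so we may take $X$ continuous. We add one assumption, which every nonnegative kernel satisfies.
\begin{description}
\item[$(HK2)$] $\sigma_K^2:=\int_\R\rho(t)\,dt>0$.
\end{description}
Define the minimal energy, over probability measures $\mu$ on $[0,T]$, and the persistence exponent by
\begin{align*}
\En(T)&:=\min_\mu\iint\rho(t-t')\,\mu(dt)\mu(dt'),\\
\theta(u)&:=-\lim_{T\to\infty}\frac1T\log Q(T,u),\qquad\text{where } Q(T,u):=\PP\big(X>u\text{ on }[0,T]\big).
\end{align*}
Lemmas \ref{energy} and \ref{exponent} show that $T\En(T)\to\sigma_K^2$, and that $\theta$ exists, is continuous, and increases strictly to infinity on $[0,\infty)$. Put $T_n:=\log(\mh_n/h_n)$.

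\begin{theo}\label{T2}
Assume $(Hf)$, $(HG)$, $(H\CC)$, $(HK1)$, $(HK2)$ and $(HV)$.
\begin{enumerate}
\item[(i)] If $a=b$, then almost surely
\[\lim_{n\to\infty}\frac{I_n}{\sqrt{2\,\En(T_n)\log h_n^{-d}}}=\Delta(\GG).\]
\item[(ii)] If $a>b$, then almost surely
\[\lim_{n\to\infty}I_n=\Delta(\GG)\,u_*,\qquad\text{where } u_*:=\min\Big\{u\ge0:\ \theta(u)\ge\frac{da}{a-b}\Big\}.\]
\end{enumerate}
\end{theo}

\begin{rem}\rm
$I_n$ is the infimum of $\sup_{g,z}|V_n(g,\bar h(g,z),z)|$ over all maps $\bar h$ with values in $[h_n,\mh_n]$. When $\GG$ has one element, as in density or regression estimation, these maps are exactly the local bandwidths. For a larger class and bandwidths that may not depend on $g$, the theorem gives a lower bound.
\end{rem}

\begin{rem}\rm
For $T_n=0$, part (i) is the law of Einmahl and Mason (2000). For bounded $T_n$ it is of the kind that functional laws of the logarithm provide (Mason, 2004). For $T_n\to\infty$ the rate becomes $\sigma_K(2T_n^{-1}\log h_n^{-d})^{1/2}$, which is too small for those laws to detect. Part (ii) is a relative of the theory of Brownian slow points (Davis, 1983; Greenwood and Perkins, 1983), although $X$ is in general not Markov. Armstrong and Koles\'ar (2018) used the process $X$ to study the supremum over $h$ at one point. The role of $\En$ for high minima of Gaussian processes was shown by Adler, Moldavskaya and Samorodnitsky (2014).
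\end{rem}

\subsection{Applications to local bandwidth selection}

For $\gamma\ge0$, let $\mathcal S_n(\gamma)$ be the set of functions $\bar h:H\to[h_n,\mh_n]$ such that $|\log\bar h(z)-\log\bar h(z')|\le n^\gamma|z-z'|$ for all $z,z'\in H$. These functions do not depend on $g$.

\begin{theo}\label{T3}
Assume $(Hf)$, $(HG)$, $(H\CC)$, $(HK1)$, $(HV)$ and $h_n=o(\mh_n)$. For each $\gamma\ge0$, almost surely,
\[\lim_{n\to\infty}\ \inf_{\bar h\in\mathcal S_n(\gamma)}\ \sup_{g\in\GG,\,z\in H}\frac{|V_n(g,\bar h(z),z)|}{\sqrt{2\log\bar h(z)^{-d}}}=\Delta(\GG)\sqrt{(1-\gamma/b)_+}\,.\]
\end{theo}

\begin{coro}\label{C1}
Under the assumptions of Theorem \ref{T3}, let $\bar h_n:H\to[h_n,\mh_n]$ be random, and suppose that the Lipschitz constant of $\log\bar h_n$ is almost surely at most $n^{o(1)}$. Then, almost surely,
\[\lim_{n\to\infty}\ \sup_{g\in\GG,\,z\in H}\frac{|V_n(g,\bar h_n(z),z)|}{\sqrt{2\log\bar h_n(z)^{-d}}}=\Delta(\GG).\]
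\end{coro}
\begin{proof}
For the lower bound, let $\gamma\downarrow0$ along a sequence in Theorem \ref{T3}. The upper bound is (\ref{upper}) below.
\end{proof}

The corollary covers every global selector with values in $[h_n,\mh_n]$, such as cross validation over that range. By Theorem \ref{T3}, the bound $n^{o(1)}$ cannot be replaced by any positive power of $n$.

We now turn to the full error. Let $Y$ be real, and let
\[r(z):=\E(Y\mid Z=z),\qquad r_{n,h}(z):=\frac{\sum_{i\le n}Y_iK((Z_i-z)/h)}{\sum_{i\le n}K((Z_i-z)/h)}.\]
\begin{description}
\item[$(HR)$] On $O$, $r$ is $C^2$, $f_Z$ is $C^1$ and $\E(|Y|^p\mid Z=z)$ is bounded. On $H$, the function $s^2(z):=\Var(Y\mid Z=z)/f_Z(z)$ is positive. The kernel is nonnegative, even, and nonincreasing along each ray from the origin.
\end{description}
Put $\eta_n:=(\log n/n)^{1/(d+4)}$, $A:=\sqrt{2d/(d+4)}$, $K_\lambda:=\lambda^{-d}K(\cdot/\lambda)$, and
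\begin{align*}
\beta(z)&:=\int K(u)\Big[\tfrac12\langle u,\nabla^2r(z)u\rangle+\langle\nabla r(z),u\rangle\langle\nabla\log f_Z(z),u\rangle\Big]du,\\
\kappa_K&:=\inf\Big\{\Big\|\sum_jw_jK_{\lambda_j}\Big\|_2:\ w_j,\lambda_j>0,\ \sum_jw_j=\sum_jw_j\lambda_j^2=1\Big\},
\end{align*}
where the sums are finite.

\begin{theo}\label{T4}
Assume $(Hf)$, $(HK1)$, $(HR)$ and $(HV)$, with $b<1/(d+4)<a$. Then, almost surely,
\[\lim_{n\to\infty}\eta_n^{-2}\sup_{z\in H}\ \inf_{h_n\le h\le\mh_n}|r_{n,h}(z)-r(z)|=\Gamma:=\sup_{z\in H}\ \inf_{\lambda>0}\Big\{|\beta(z)|\lambda^2+A\kappa_Ks(z)\lambda^{-d/2}\Big\}.\]
If $\kappa_K=\|K\|_2$, then for each $\e>0$ there is a nonrandom function $\lambda(\cdot)$, with finitely many values, such that $\limsup_n\eta_n^{-2}\sup_{z\in H}|r_{n,\lambda(z)\eta_n}(z)-r(z)|\le\Gamma+\e$ almost surely.
\end{theo}

\begin{rem}\rm
Choosing the bandwidth at each point, with both the sample and $r$ in hand, is therefore worth exactly as much as replacing $K$ by its best scale mixture. The spherical Epanechnikov kernel has the smallest $L^2$ norm among densities with its second moment. For that kernel $\kappa_K=\|K\|_2$, and no selector with values in $[h_n,\mh_n]$ improves on nonrandom bandwidths. The duality in the proof comes from optimal recovery, as in the minimax results of Korostelev (1993) and Donoho (1994). Here the lower bound holds for each fixed $r$ and almost every sample. Different questions on variable bandwidths are treated by Devroye and Lugosi (2000) and by Gin\'e and Sang (2010).
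\end{rem}

\begin{rem}\label{stat}\rm
The constant of Theorem \ref{T2} can be attained without knowing the law of $(Y,Z)$. Assume $(Hf)$, $(HK1)$, $(HR)$ and $(HV)$ with $1/(d+4)<b<a$. Let $\bar h_n(z)$ minimise $\sqrt{nh^d}\,|r_{n,h}(z)-r_{n,\eta_n}(z)|$ over a finite grid of $[h_n,\mh_n]$ of logarithmic mesh at most $(\log n)^{-10}$. By (\ref{upper}) and (\ref{NW}) below, the error of $r_{n,\eta_n}$ and the bias term of $r_{n,h}$ are $o((nh^d)^{-1/2})$, uniformly in $z$ and $h$. Theorem \ref{T2} and Lemma \ref{reduc} then give
\[\sup_{z\in H}\frac{\sqrt{n\bar h_n(z)^d}\;|r_{n,\bar h_n(z)}(z)-r(z)|}{s(z)\|K\|_2}\longrightarrow u_*\quad\text{almost surely.}\]
After division by $\sqrt{2\log\bar h_n(z)^{-d}}$, the limit for this selector is $0$ instead of $1$.
\end{rem}

\subsection{Empirical likelihood with a bounded critical value}

Let $\CC$ be a pointwise measurable VC class of sets. For $C\in\CC$ put
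\[m(C,h,z):=\frac{\E\,1_C(Y)K((Z-z)/h)}{\E\,K((Z-z)/h)},\qquad \xi_i:=K\Big(\frac{Z_i-z}{h}\Big)\big(1_C(Y_i)-m(C,h,z)\big).\]
The smoothed empirical likelihood ratio at the true value, $\mathcal R_n(C,h,z)$, is the maximum of $\prod_inp_i$ over probability vectors with $\sum_ip_i\xi_i=0$ (Owen, 2001). Varron and Van Keilegom (2011) showed that $-2\log\mathcal R_n$ needs a critical value asymptotic to $2\log h^{-d}$ if all $C$, $z$ and $h$ are to be covered.

\begin{coro}\label{C2}
Assume $(Hf)$, $(HK1)$, $(HK2)$ and $(HV)$ with $0<b<a<1/d$. Suppose that the functions $z\mapsto\PP(Y\in C\mid Z=z)$ are H\"older continuous on $O$ and bounded away from $0$ and $1$ on $H$, uniformly in $C\in\CC$. Then, almost surely,
\[\lim_{n\to\infty}\ \sup_{C\in\CC,\,z\in H}\ \inf_{h_n\le h\le\mh_n}\big(-2\log\mathcal R_n(C,h,z)\big)=u_*^2.\]
\end{coro}

\begin{rem}\rm
Suppose that a pair $(C,z)$ is reported only when its pointwise test rejects at every bandwidth of the range. With a fixed critical value above $u_*^2$, eventually no false report occurs anywhere. With a critical value below $u_*^2$, eventually some pair is rejected at its true values for all bandwidths. Asymptotically, robustness to the bandwidth can thus replace the logarithmic correction for multiplicity.
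\end{rem}

\section{The constants for the uniform kernel}\label{ex}

Let $K$ be the indicator of $[-1/2,1/2]^d$. Then $\rho(t)=e^{-d|t|/2}$, so $X$ is an Ornstein--Uhlenbeck process. The measure $\delta_0+\delta_T+(d/2)\,dt$ on $[0,T]$ has constant potential $2$ on that interval. Hence
\[\En(T)=\frac4{4+dT},\qquad\sigma_K^2=\frac4d.\]
The exponent $\theta(u)$ is the principal Dirichlet eigenvalue of $-\frac d2(\partial_x^2-x\partial_x)$ on $(u,\infty)$. Let $D_\nu$ be the parabolic cylinder function. If $u$ is the largest zero of $D_\nu$, then the Hermite function $e^{x^2/4}D_\nu(x)$ is a positive eigenfunction, square integrable for the Gaussian weight, with eigenvalue $d\nu/2$. This is the classical computation for square root boundaries (Breiman, 1967; Sato, 1977). Consequently, in every dimension,
\[u_*\text{ is the largest zero of }D_\nu,\qquad\nu=\frac{2a}{a-b}.\]
For integer $\nu$ this is the largest zero of the Hermite polynomial $He_\nu$. The two bandwidth ranges simulated by Varron and Van Keilegom (2011), with $d=1$, both give integers:
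\begin{center}
\begin{tabular}{ccl}
range & $\nu$ & $u_*$\\\hline
$[n^{-1/4},n^{-3/20}]$ & $5$ & $(5+\sqrt{10})^{1/2}\approx2.857$\\
$[n^{-3/10},n^{-1/10}]$ & $3$ & $\sqrt3\approx1.732$
\end{tabular}
\end{center}
For the second range, the pointwise normal quantile $1.96$ already exceeds $u_*$.

\section{Proof of Theorem \ref{T2}}\label{P2}

The letters $c,C$ denote positive constants that may change from line to line. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. For probabilities $x_n,y_n$ we write $x_n\lesssim y_n$ if, for all $\e,q>0$, we have $x_n\le n^\e y_n+n^{-q}$ for large $n$. This relation is transitive and stable under products. All such statements are uniform in $g$, $z$, $h$ and the time intervals involved.

\subsection{The Gaussian process}

We use the inequalities of Anderson, Slepian, Borell and Dudley, and the log-concavity of Gaussian measures (see Lifshits, 1995). Let $\HH$ be the Cameron--Martin space of $X$. It consists of the functions $\varphi(t)=\langle e_t,\chi\rangle$ with $\chi\in L^2(\R^d)$, and $\|\varphi\|_\HH$ is the smallest possible $\|\chi\|_2$. The Cameron--Martin formula, combined with the inequalities of Jensen and H\"older respectively, gives
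\begin{align}
\PP(X-\varphi\in\mathcal A)&\ge e^{-\|\varphi\|_\HH^2/2}\,\PP(X\in\mathcal A)&&\text{if }\mathcal A=-\mathcal A,\label{CM1}\\
\PP(X+\varphi\in\mathcal A)&\le e^{\|\varphi\|_\HH^2/(2\e)}\,\PP(X\in\mathcal A)^{1-\e}&&\text{for all }\mathcal A\text{ and }0<\e<1.\label{CM2}
\end{align}
Symmetric convex sets are positively correlated under a centred Gaussian law (Royen, 2014). With $\omega(M):=-\log\PP(\sup_{[0,1]}|X|<M)$, which tends to $0$ as $M\to\infty$, this yields
\begin{equation}\label{ball}
\PP\Big(\sup_{[0,T]}|X|<M\Big)\ge e^{-(T+1)\omega(M)}.
\end{equation}

\begin{lem}\label{energy}
The function $\En$ is continuous and positive, and $T\En(T)\to\sigma_K^2$. There is $\varphi_T\in\HH$ with $\varphi_T\ge1$ on $[0,T]$ and $\|\varphi_T\|_\HH^2=1/\En(T)$. For $u\ge0$ and $M>0$,
\begin{equation}\label{Qb}
\frac{u^2}{2\En(T)}\le-\log Q(T,u)\le\frac{(u+M)^2}{2\En(T)}+(T+1)\omega(M).
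\end{equation}
\end{lem}
\begin{proof}
Continuity follows from the uniform continuity of $\rho$. Taking $\mu$ uniform gives $\limsup T\En(T)\le\sigma_K^2$. For small $\e>0$, let $w(t):=\exp(-\e\,\mathrm{dist}(t,[0,T]))$ and $\varphi:=\rho*w\in\HH$. Then $|\varphi-\sigma_K^2w|\le\e'w$, where $\e':=\int|\rho(t)|(e^{\e|t|}-1)dt$ tends to $0$ with $\e$. In particular $\|\varphi\|_\HH^2=\int w\varphi\le(\sigma_K^2+\e')(T+1/\e)$. For a minimising $\mu$, the Cauchy--Schwarz inequality gives
\[(\sigma_K^2-\e')^2\le\Big(\int\varphi\,d\mu\Big)^2\le(\sigma_K^2+\e')(T+1/\e)\,\En(T).\]
This proves positivity and the limit.

Perturbing $\mu$ by a point mass shows that $\rho*\mu\ge\En(T)$ on $[0,T]$, so we take $\varphi_T:=\rho*\mu/\En(T)$. The first inequality in (\ref{Qb}) is the tail bound for $\int X\,d\mu$. The second follows from (\ref{ball}) and (\ref{CM1}) with $\varphi=(u+M)\varphi_T$.
\end{proof}

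Persistence exponents are studied in much greater generality by Feldheim, Feldheim and Mukherjee (2025). In our case a short proof of existence is available.

\begin{lem}\label{exponent}
The limit $\theta(u)$ exists and is finite for every $u\in\R$. The function $\theta$ is convex, and it increases strictly to infinity on $[0,\infty)$.
\end{lem}
\begin{proof}
Let $\underline\theta$ and $\overline\theta$ be the lower and upper limits of $-T^{-1}\log Q(T,\cdot)$. The function $\overline\theta$ is nondecreasing, finite by (\ref{Qb}), and convex by log-concavity. It is therefore continuous.

Fix $\e\in(0,1)$ and a large $S$. Put $S':=S+\sqrt S$ and $J_i:=[iS',iS'+S]$. On $J_i$ write $X=X_i'+X_i''$, where $X_i''(t)$ is the integral of $e_t\,dB$ over $\{|u|\le e^{-(i+1)S'}/2\}$. The processes $X_i'$ depend on disjoint shells, and are independent time shifted copies of $X_0'$. For $t\in J_i$ and $t'\in J_l$, the bound $|e_t|\le Ce^{dt/2}$ gives
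\[|\E X_i''(t)X_l''(t')|\le Ce^{-d\sqrt S}e^{-d|i-l|S'/2}.\]
Let $\zeta_i:=\sup_{J_i}|X_i''|$. By Dudley's bound, $\E\zeta_i=\E\zeta_0\to0$ as $S\to\infty$. The sum $\sum_{i<m}\zeta_i$ is the supremum of a Gaussian family with variances at most $Cme^{-d\sqrt S}$. So, for large $S$ and every $m\ge1$,
\[\PP\Big(\sum_{i<m}\zeta_i>\e^2m\Big)\le\alpha_S^m,\qquad\alpha_S:=\exp\big(-c\e^4e^{d\sqrt S}\big).\]
Off this event, at most $\e m$ of the $\zeta_i$ exceed $\e$. Also $\PP(X_0'>u-\e\text{ on }J_0)\le Q(S,u-2\e)+\alpha_S$. With $m=\lfloor T/S'\rfloor$ we obtain
\[Q(T,u)\le2^m\big(Q(S,u-2\e)+\alpha_S\big)^{(1-\e)m}+\alpha_S^m.\]
Let $T\to\infty$, and then let $S\to\infty$ along a sequence realising $\overline\theta(u-2\e)$. This gives $\underline\theta(u)\ge(1-\e)\overline\theta(u-2\e)$. Letting $\e\to0$ shows that $\underline\theta=\overline\theta$.

Finally, $\theta(u)\ge u^2/(2\sigma_K^2)$ for $u\ge0$ by Lemma \ref{energy}, and $\theta(-M)\le\omega(M)\to0$. A convex nondecreasing function with infimum $0$ is strictly increasing wherever it is positive.
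\end{proof}

\subsection{Truncation and discretisation}\label{disc}

This subsection does not use $(HK2)$. Let $\delta_n:=(\log n)^{-10}$, and define a subsequence by $n_1:=3$ and $n_{j+1}:=n_j+\lceil\delta_{n_j}n_j\rceil$. Then $\sum_jn_j^{-c}<\infty$ for every $c>0$. In the proofs, \emph{$n$ runs along this subsequence, and $m$ is any sample size with $n=n_j\le m<n_{j+1}$}. Events of probability $O(n^{-c})$ therefore occur finitely often.

Let $\TT$ be a grid of $[0,T_n]$ that contains both endpoints, has mesh at most $\delta_n$, and has $O(\log^{11}n)$ points. Put $h(t):=\mh_ne^{-t}$. By $(HV)$, both $\log(h_m/h_n)$ and $\log(\mh_m/\mh_n)$ are $O(\delta_n)$.

Let $N_n$ be Poisson with mean $n$ and independent of the sample. For $h\in[h_n/2,\mh_n]$ define
\begin{align*}
\psi_{g,h,z}(y,x)&:=\frac{F_{g,z}(y)\,1\{G(y)\le n^{1/p}\}\,K((x-z)/h)}{\|K\|_2\sqrt{nh^df_Z(z)}},\\
U_n(g,h,z)&:=\sum_{i\le N_n}\psi_{g,h,z}(Y_i,Z_i)-n\E\psi_{g,h,z}.
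\end{align*}
We have $n\E\psi_{g,h,z}^2\le C$ and, by $(HV)$, $|\psi_{g,h,z}|\le n^{-c_0}$ for some $c_0\in(0,1/4)$. The variable $U_n(g,h,z)$ is a compensated Poisson integral. It depends only on the points in the window $\{|x-z|\le h/2\}$, so disjoint windows give independent variables. A compensated Poisson integral with variance at most $\varsigma^2$ and integrand bounded by $M$ satisfies Bernstein's inequality
\begin{equation}\label{Bern}
\PP(U>x)\le\exp\big(-x^2/(2\varsigma^2+Mx)\big).
\end{equation}

The next fact combines the inequality of Talagrand (1996), the moment bound of Gin\'e and Guillou (2001) and the maximal inequality of Montgomery-Smith (1993).

\begin{fact}\label{Tal}
Let a pointwise measurable class of functions $\psi$ be bounded by $M$, with $L^2(Q)$ covering numbers at radius $\e M$ at most $(A_0/\e)^v$ for all $Q$ and $\e\in(0,1)$, where $A_0\ge3$ and $v\ge1$. Suppose $l\,\E\psi^2\le\varsigma^2\le lM^2$ for all $\psi$. For $x>0$ put $y:=x+v\log(A_0M\sqrt l/\varsigma)$. Then, with probability at least $1-Ce^{-x}$,
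\[\max_{l'\le l}\ \sup_\psi\Big|\sum_{i\le l'}\big(\psi(Y_i,Z_i)-\E\psi\big)\Big|\le C(\varsigma\sqrt y+My).\]
\end{fact}

Call $(g,h,z)$ and $(g',h',z')$ \emph{close} if $n\E(\psi_{g,h,z}-\psi_{g',h',z'})^2<C_1\delta_n$, where $C_1$ is a fixed constant, as large as needed. By $(HK1)$, the triples $(g,h,z)$ and $(g,h',z)$ are close when $\log(h/h')=O(\delta_n)$.

\begin{lem}\label{reduc}
Almost surely, $V_m(g,h,z)-U_n(g',h',z')\to0$, uniformly in $m$ and in all pairs of close triples. In particular, $V_m(g,h,z)-V_m(g,h',z)\to0$ uniformly when $\log(h/h')=O(\delta_n)$.
\end{lem}
\begin{proof}
Let $S_l(\psi):=\sum_{i\le l}(\psi(Y_i,Z_i)-\E\psi)$. Since $\E\,G^p(Y)1_O(Z)<\infty$, we have $\max_{i\le2n}G(Y_i)1_O(Z_i)=o(n^{1/p})$ almost surely. So the truncation eventually alters no summand. It alters the centring by at most $C\sqrt{nh^d}\,n^{1/p-1}\to0$. Hence $V_m(g,h,z)=\sqrt{n/m}\,S_m(\psi_{g,h,z})+o(1)$. Eventually $|N_n-n|\le\sqrt n\log n$, and $|\E\psi_{g,h,z}|\le C\sqrt{h^d/n}$. Hence $U_n(g,h,z)=S_{N_n}(\psi_{g,h,z})+o(1)$.

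Sums, products and bounded multiples of VC type classes are of VC type. Fact \ref{Tal} therefore applies to the functions $\psi_{g,h,z}$ and to their differences, with $M=2n^{-c_0}$, fixed $A_0,v$, and $x=\log^2n$. We use it three times.
\begin{itemize}
\item For the whole class and $l=2n$, it gives $\sup|S_m(\psi)|=O(\log n)$. The factor $\sqrt{n/m}=1+O(\delta_n)$ may thus be dropped.
\item For the whole class and the indices in $(n-\delta_nn,n+2\delta_nn]$, we have $\varsigma^2=C\delta_n$. This gives $\sup|S_m(\psi)-S_{N_n}(\psi)|\to0$.
\item For differences coming from close triples and $l=2n$, again $\varsigma^2=C\delta_n$. This gives $\sup|S_m(\psi-\psi')|\to0$.
\end{itemize}
The exceptional probabilities are negligible, and the lemma follows.
\end{proof}

\begin{lem}\label{net}
Let $h_n\le h_*\le\mh_n$, and let $R$ be a cube of side $\varrho\ge h_*$. There is a nonrandom subset of $\GG\times(R\cap H)$, called a net, with at most $(\varrho/h_*)^dn^{o(1)}$ elements and the following property. Each $(g,z)\in\GG\times(R\cap H)$ has a representative $(g',z')$ in the net such that $(g,h(t),z)$ and $(g',h(t),z')$ are close for all $t\in\TT$ with $h(t)\ge h_*$.
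\end{lem}
\begin{proof}
Split $R$ into $(\varrho/h_*)^dn^{o(1)}$ cubes of side at most $\delta_nh_*$, and fix one of them, $R'$, that meets $H$. For each relevant $t$, let $P_t$ be the law of $Y$ given that $Z$ is within $h(t)/2$ of $R'$. Let $\bar P$ be the average of these laws. The functions $f_Z(z)^{-1/2}F_{g,z}$, $z\in R'\cap H$, lie in a fixed VC type class with envelope $CG$, and $\bar PG^2\le C$. So $n^{o(1)}$ of them approximate all the others within squared $L^2(\bar P)$ distance $\delta_n/\sharp\TT$. The squared distance is then at most $\delta_n$ in every $L^2(P_t)$, and contributes $O(\delta_n)$ to $n\E(\psi-\psi')^2$. By $(HK1)$, moving the centre of the kernel inside $R'$ contributes $O(|z-z'|/h(t))=O(\delta_n)$.
\end{proof}

The covariance of $U_n(g,h(t),z)$ and $U_n(g,h(t'),z)$ is $\int e_t(u)e_{t'}(u)\,v_n(z+\mh_nu)\,du$, where
\[v_n(x):=\frac{f_Z(x)}{f_Z(z)}\,\E\big(F_{g,z}^2(Y)1\{G(Y)\le n^{1/p}\}\mid Z=x\big).\]
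By $(Hf)$ and the uniform integrability provided by $(HG)$, there are positive $\e_n\to0$ such that
\begin{equation}\label{var}
|v_n(x)-\Delta^2(g,z)|\le\e_n\qquad\text{for all }g\in\GG,\ z\in H,\ |x-z|\le\mh_n.
\end{equation}
For each $t\in\TT$, take a net of $\GG\times H$ with $h_*=h(t)$, and apply (\ref{Bern}) and (\ref{var}) to each of its $h(t)^{-d}n^{o(1)}$ elements. With Lemma \ref{reduc}, this recovers the upper half of Theorem \ref{T1} under our assumptions:
\begin{equation}\label{upper}
\limsup_{m\to\infty}\ \sup_{g,z}\ \sup_{h_m\le h\le\mh_m}\frac{|V_m(g,h,z)|}{\sqrt{2\log h^{-d}}}\le\Delta(\GG)\quad\text{almost surely.}
\end{equation}

\subsection{Persistence at one location}

\begin{fact}[Zaitsev, 1987]\label{Zai}
Let $S$ be a sum of independent centred vectors in $\R^q$, each of Euclidean norm at most $M$. Let $N$ be centred Gaussian with the same covariance. For every Borel set $\mathcal A$ and its $x$-neighbourhood $\mathcal A^x$,
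\[\PP(S\in\mathcal A)\le\PP(N\in\mathcal A^x)+Cq^{5/2}\exp\big(-cx/(q^{5/2}M)\big),\]
and the same holds with $S$ and $N$ exchanged. The constants are universal.
\end{fact}

A vector of compensated Poisson integrals with bounded integrands is a weak limit of such sums, with converging covariances. So Fact \ref{Zai} applies to any $q\le\sharp\TT$ values of $U_n$. For $x=1/\log n$ its remainder is negligible.

A \emph{barrier} is a sequence of functions $\ell=\ell_n$ on $[0,T_n]$, with Lipschitz constants $O(\log n)$, such that $c\le\ell_n\le\varphi_n$ for some $\varphi_n\in\HH$ with $\|\varphi_n\|_\HH^2=O(\log n)$. For an interval $J\subset[0,T_n]$ write $\pi(J):=\PP(X>\ell\text{ on }J)$.

\begin{lem}\label{one}
Let $\ell$ be a barrier, let $J$ meet $\TT$, let $x_n\to0$, and let $c\le D\le C$. Put
\[P:=\PP\big(U_n(g,h(t),z)>D\ell(t)+x_n\ \text{ for all }t\in J\cap\TT\big).\]
If $D\ge\Delta(g,z)$, then $P\lesssim\pi(J)$. If $D\le\Delta(g,z)$, then $\pi(J)\lesssim P$. The same holds for $-U_n$.
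\end{lem}
\begin{proof}
Write $\Delta=\Delta(g,z)$. Let $\Sigma$ be the covariance matrix of $X$ on $J\cap\TT$. Let $N$ be the Gaussian vector of Fact \ref{Zai}, with covariance $\Sigma'$. By (\ref{var}),
\[(\Delta^2-\e_n)\Sigma\le\Sigma'\le(\Delta^2+\e_n)\Sigma\]
as quadratic forms. If $N'$ is centred Gaussian with covariance at most $2\e_n\Sigma$, then Anderson's inequality, (\ref{ball}) and $T_n=O(\log n)$ give
\begin{equation}\label{small}
\PP\big(\max_t|N'(t)|\le\e_n^{1/4}\big)\ge n^{-o(1)}.
\end{equation}

Suppose $D\ge\Delta$. Choose such an $N'$, independent of $N$, so that $N+N'$ has the law of $\sqrt{\Delta^2+\e_n}\,X$ on $J\cap\TT$. Since $\ell\ge c$, an additive error $o(1)$ is also $o(1)\ell$. Fact \ref{Zai} and (\ref{small}) thus give
\[P\lesssim\PP\big(X>(1-o(1))\ell\text{ on }J\cap\TT\big).\]
Outside an event of negligible probability, $X$ oscillates by at most $1/\log n$ on every subinterval of $[0,T_n]$ of length $\delta_n$, by the inequalities of Dudley and Borell. The barrier oscillates by $o(1)$ on these intervals. Therefore $P\lesssim\PP(X+o(1)\varphi_n>\ell\text{ on }J)$. The shift has squared norm $o(\log n)$, so (\ref{CM2}), with $\e$ arbitrarily small, gives $P\lesssim\pi(J)$.

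Suppose $D\le\Delta$. Now $N$ has the law of $\sqrt{\Delta^2-\e_n}\,X+N'$, with $N'$ as above and independent of $X$. By Fact \ref{Zai} and (\ref{small}), $\PP(X-o(1)\varphi_n>\ell\text{ on }J)\lesssim P$. Inequality (\ref{CM2}) again removes the shift.
\end{proof}

\subsection{Outer bounds}

Fix $\e>0$. Let $u_n:=(1+\e)(2\En(T_n)\log h_n^{-d})^{1/2}$ in case (i), and $u_n:=u_*+\e$ in case (ii). By Lemma \ref{energy}, the constant $u_n$ is a barrier, with $\varphi_n=u_n\varphi_{T_n}$, and $u_m/u_n\to1$. Moreover
\[Q(T_n,u_n)\le h_n^dn^{-c}.\]
In case (i) this follows from (\ref{Qb}). In case (ii) it holds because $T_n\sim(a-b)\log n$ and $\theta(u_*+\e)>da/(a-b)$.

Take a net of $\GG\times H$ with $h_*=h_n$. Apply Lemma \ref{one}, with $D=\Delta(\GG)$, to each of its $h_n^{-d}n^{o(1)}$ elements and to both signs. With probability $1-O(n^{-c})$, every element satisfies
\[\min_{t\in\TT}U_n(g,h(t),z)\le\Delta(\GG)u_n\quad\text{and}\quad\max_{t\in\TT}U_n(g,h(t),z)\ge-\Delta(\GG)u_n.\]
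By Lemma \ref{reduc}, these inequalities hold up to $o(1)$ for $V_m(g,\cdot,z)$ on $[h_m,\mh_m]$, for all $(g,z)$ at once. The same lemma shows that $V_m(g,\cdot,z)$ cannot change sign without coming within $o(1)$ of zero. Hence $I_m\le\Delta(\GG)u_n+o(1)$ almost surely. Letting $\e\to0$ proves both outer bounds.

\subsection{Inner bounds}

Fix $0<D<\Delta(\GG)$. Each $\Delta(g,\cdot)$ is continuous, and $H$ is the closure of its interior. So there are $g\in\GG$ and a cube $R\subset H$ such that
\begin{equation}\label{R}
\Delta(g,z)\ge D\qquad\text{for all }z\in R.
\end{equation}

\subsubsection{Step 1: the case $a=b$}

Here $T_n=o(\log n)$, so the barrier $u_n:=(1-\e)(2\En(T_n)\log h_n^{-d})^{1/2}$ tends to infinity. By (\ref{Qb}) with a fixed large $M$, we have $Q(T_n,u_n)\ge n^{-da(1-\e)^2-o(1)}$. The cube $R$ contains $n^{da-o(1)}$ points whose windows of side $\mh_n$ are disjoint. By Lemma \ref{one} and independence, with probability at least $1-\exp(-n^c)$ one of them satisfies $U_n(g,h(t),z)>Du_n$ for all $t\in\TT$. Lemma \ref{reduc} then gives $I_m\ge Du_n-o(1)$. This proves (i).

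\subsubsection{Step 2: a second moment bound}

When $a>b$, points with disjoint large windows are too few. We must also use points that share their large windows and have different small ones. We treat them by the second moment method, as in percolation on trees (Lyons, 1990). Write $T:=T_n$ and $L:=\sqrt{\log n}$.

\begin{lem}\label{tree}
Let $a>b$, and let $g$ and $R$ satisfy (\ref{R}). Let $\ell$ be a barrier such that, for some $c_1>0$ and uniformly in $\tau\in[2L,T]$,
\begin{equation}\label{cond}
\pi[0,\tau-L]\;\pi[\tau,T]\le n^{o(1)}\pi[0,T],\qquad\pi[0,\tau]\ge n^{c_1}h(\tau)^d.
\end{equation}
Then, outside an event of negligible probability, some $z\in R$ satisfies $U_n(g,h(t),z)>\Delta(g,z)\ell(t)$ for all $t\in\TT$.
\end{lem}
\begin{proof}
Let $\mathcal A_z(J)$ be the event that this inequality holds on $J\cap\TT$. Write $\mathcal A_z:=\mathcal A_z([0,T])$ and $\pi_0:=\pi[0,T]$. By (\ref{cond}) we have $\pi_0\ge n^{c_1}h_n^d\ge1/n$. So Lemma \ref{one} gives $\PP(\mathcal A_z)=n^{o(1)}\pi_0$.

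Take a subcube of $R$ of side $h(2L)$, and in it a lattice $\Lambda$ of spacing $h_n$. Then $\sharp\Lambda=(\mh_n/h_n)^dn^{o(1)}$. For distinct $z,z'\in\Lambda$, define $\tau\in[2L,T]$ by $h(\tau)=|z-z'|$. The windows of side $h(\tau)$ around $z$ and $z'$ are disjoint up to a null set. For $t\le\tau-L$ write $U_n(g,h(t),z)=U'(t)+U''(t)$, where $U''(t)$ is the compensated integral over these two windows. Its variance is at most $Ce^{-dL}$. By (\ref{Bern}), outside an event of negligible probability, $|U''(t)|\le1/\log n$ for all such $t\in\TT$.

The process $U'$ and the two events $\mathcal A_z([\tau,T])$ and $\mathcal A_{z'}([\tau,T])$ are mutually independent. We replace $U_n$ by $U'$ on $[0,\tau-L]$, factorise, and replace $U'$ by $U_n$ again. This lowers the level by $2/\log n$, which Lemma \ref{one} allows. Hence
\[\PP(\mathcal A_z\cap\mathcal A_{z'})\lesssim\pi[0,\tau-L]\;\pi[\tau,T]^2\le n^{o(1)}\frac{\pi_0^2}{\pi[0,\tau-L]}\le n^{o(1)}\frac{\pi_0^2}{\pi[0,\tau]}.\]
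The second condition in (\ref{cond}) now gives
\[\PP(\mathcal A_z\cap\mathcal A_{z'})\le n^{-c_1+o(1)}\,\pi_0^2\,(|z-z'|\vee h_n)^{-d}.\]
This also holds for $z=z'$, by (\ref{cond}) with $\tau=T$. For each $z$ we have $\sum_{z'\in\Lambda}(|z-z'|\vee h_n)^{-d}\le Ch_n^{-d}\log n$. The Cauchy--Schwarz inequality therefore yields
\[\PP\Big(\bigcup_{z\in\Lambda}\mathcal A_z\Big)\ge\frac{\big(\sum_z\PP(\mathcal A_z)\big)^2}{\sum_{z,z'}\PP(\mathcal A_z\cap\mathcal A_{z'})}\ge n^{c_1-o(1)}\,\sharp\Lambda\;h_n^d=n^{c_1-o(1)}\mh_n^d.\]
The cube $R$ contains $c\mh_n^{-d}$ such subcubes at mutual distances greater than $\mh_n$. They give independent trials, which all fail with probability at most $\exp(-n^{c_1/2})$.
\end{proof}

\subsubsection{Step 3: end of the proof of Theorem \ref{T2}}

Let $a>b$. There is nothing to prove if $u_*=0$. Otherwise take a constant barrier $u\in(0,u_*)$. By Lemma \ref{exponent}, $\pi(J)=e^{-\theta(u)|J|}n^{o(1)}$ uniformly in $J\subset[0,T]$. This gives the first condition in (\ref{cond}). Furthermore
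\[\log\frac{\pi[0,\tau]}{h(\tau)^d}=db\log n+(d-\theta(u))\tau+o(\log n).\]
The main term is affine in $\tau$. It equals $db\log n$ at $\tau=0$, and $(da-\theta(u)(a-b)+o(1))\log n$ at $\tau=T$. Both coefficients are positive, so the second condition holds too. Lemmas \ref{tree} and \ref{reduc} give $\liminf I_m\ge Du$ almost surely. Let $D\uparrow\Delta(\GG)$ and $u\uparrow u_*$.\hfill$\Box$

\section{Proof of Theorem \ref{T3}}\label{P3}

The sets $\mathcal S_n(\gamma)$ increase with $\gamma$, and the claimed limit tends to $0$ as $\gamma\uparrow b$. It is thus enough to treat $\gamma<b$.

\subsection{Inner bounds}

Take $\gamma'\in(\gamma,b)$ and $x>0$ with $x^2<1-\gamma'/b$. Let $g,R,D$ be as in (\ref{R}), and let $R_n\subset R$ be a cube of side $n^{-\gamma'}$. Fix $h=h(t)$ with $t\in\TT$. Since $h\le n^{-b+o(1)}$, the cube $R_n$ contains at least $h^{-d(1-\gamma'/b)}n^{-o(1)}$ points with disjoint windows of side $h$. By Fact \ref{Zai} and (\ref{var}), each of them satisfies
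\[U_n(g,h,z)>Dx\sqrt{2\log h^{-d}}\]
with probability at least $h^{dx^2}n^{-o(1)}$. So, outside an event of negligible probability, there is such a point $z_t\in R_n$ for every $t\in\TT$.

If $\bar h\in\mathcal S_m(\gamma)$, then $\log\bar h$ varies on $R_n$ by $O(n^{\gamma-\gamma'})=o(\delta_n)$. Hence there is one $t\in\TT$ with $\log(\bar h(z)/h(t))=O(\delta_n)$ throughout $R_n$. Lemma \ref{reduc}, applied at $z_t$, shows that the lower limit in Theorem \ref{T3} is at least $Dx$. This is arbitrarily near $\Delta(\GG)\sqrt{1-\gamma/b}$.

\subsection{Outer bounds}

We build a function whose graph avoids all large values of $U_n$. The idea is that of Lipschitz percolation (Dirr et al., 2010), in a sparse setting.

Take $x>0$ with $x^2>1-\gamma/b$, and $\e>0$ such that $\alpha:=dbx^2/(1+\e)-d(b-\gamma)>0$. Fix an integer $J>2/\alpha$, and put $y_n:=x\Delta(\GG)(2\log\mh_n^{-d})^{1/2}$. For $h'\le h$ and arbitrary $g,g',z,z'$,
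\[|\mathrm{Cov}(U_n(g,h,z),U_n(g',h',z'))|\le C(h'/h)^{d/2}.\]
Let $S$ be a large constant. Since $T_n\to\infty$, we can pick $t_i\in\TT$ within $\delta_n$ of $iS$, for $0\le i<J$. If $S$ is large enough, every sum $\sum_{i<J}\pm U_n(g_i,h(t_i),z_i)$ has variance at most $J(1+\e)\Delta^2(\GG)$. Applying (\ref{Bern}) to each choice of signs gives
\begin{equation}\label{J}
\PP\big(|U_n(g_i,h(t_i),z_i)|>y_n\text{ for all }i<J\big)\le n^{-Jdbx^2/(1+\e)+o(1)}.
\end{equation}

Cover $H$ by $O(n^{d\gamma})$ cells of a cubic grid of side $\varrho:=n^{-\gamma}$. In each cell take a net with $h_*=h(JS)$. It has at most $n^{d(b-\gamma)+o(1)}$ elements. Say that a cell \emph{blocks} $t\in\TT\cap[0,JS]$ if $|U_n(g,h(t),z)|>y_n$ for some element of its net. Call the cell \emph{bad} if it blocks some $t$. By (\ref{Bern}), this has probability at most $n^{-\alpha+o(1)}$. Join two cells when their distance is at most $JS\varrho$, and call the connected components of the set of bad cells \emph{clusters}.

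There are $O(n^{d\gamma})$ connected sets of at most $2^dJ$ cells. A set of exactly $2^dJ$ cells contains $J$ cells at mutual distances at least $\varrho>\mh_n$, and these are bad independently. So such a set consists of bad cells with probability at most $n^{-J\alpha+o(1)}$. By (\ref{J}), the same bound holds for the probability that the cells of a given set of at most $2^dJ$ cells together block all of $t_0,\ldots,t_{J-1}$. Now $d\gamma<1$ and $J\alpha>2$. Hence, with probability $1-O(1/n)$, every cluster has fewer than $2^dJ$ cells and leaves some $t_i$ unblocked.

On each cluster let $t(z)$ equal such a $t_i$. Different clusters are more than $JS\varrho$ apart, so $t(\cdot)$ is $n^\gamma$-Lipschitz on their union. Extend it to an $n^\gamma$-Lipschitz function from $\R^d$ to $[0,JS]$. Then $\bar h(z):=\mh_me^{-t(z)}$ defines an element of $\mathcal S_m(\gamma)$. Each $z\in H$ lies either in a cell that blocks nothing or in a cell that does not block $t(z)$. Lemma \ref{reduc} gives $\sup_{g,z}|V_m(g,\bar h(z),z)|\le y_n+o(1)$. Since $\log\bar h(z)\sim\log\mh_n$ uniformly, the upper limit in Theorem \ref{T3} is at most $x\Delta(\GG)$. Let $x\downarrow\sqrt{1-\gamma/b}$.\hfill$\Box$

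\section{Proof of Theorem \ref{T4}}\label{P4}

Let $\GG$ consist of the identity, with $F_{g,z}(y)=(y-r(z))/\Var(Y\mid Z=z)^{1/2}$. Then $\Delta(g,z)=1$, and we omit $g$ from the notation. Applying (\ref{upper}) with $F_{g,z}\equiv1$ shows that the denominator of $r_{m,h}(z)$ is $mh^df_Z(z)(1+o(1))$. A Taylor expansion, using that $K$ is even, then gives
\begin{equation}\label{NW}
r_{m,h}(z)-r(z)=(1+o(1))\Big[h^2\big(\beta(z)+o(1)\big)+\frac{s(z)\|K\|_2V_m(h,z)}{\sqrt{mh^d}}\Big],
\end{equation}
almost surely and uniformly in $z\in H$ and $h\in[h_m,\mh_m]$. For $h=\lambda\eta_m$, the bracket equals $\eta_m^2E_m(\lambda,z)$, where
\[E_m(\lambda,z):=\lambda^2\big(\beta(z)+o(1)\big)+s(z)\|K\|_2\,\lambda^{-d/2}\,\frac{V_m(\lambda\eta_m,z)}{\sqrt{\log m}}.\]
By scaling, for $\beta_0\ge0$ and $s_0>0$,
\begin{equation}\label{mix}
\Gamma(\beta_0,s_0):=\inf_{\lambda>0}\big\{\beta_0\lambda^2+A\kappa_Ks_0\lambda^{-d/2}\big\}=\inf\Big\{\beta_0\sum_jw_j\lambda_j^2+As_0\Big\|\sum_jw_jK_{\lambda_j}\Big\|_2\Big\}.
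\end{equation}
The last infimum runs over finitely supported probability measures $\sum_jw_j\delta_{\lambda_j}$ on $(0,\infty)$. The function $\Gamma(\cdot,\cdot)$ is a multiple of $\beta_0^{d/(d+4)}s_0^{4/(d+4)}$, and so it is continuous.

\subsection{Outer bounds}

Fix such a measure and put $\bar K:=\sum_jw_jK_{\lambda_j}$. By (\ref{var}), the variable $\|K\|_2\sum_jw_j\lambda_j^{-d/2}U_n(\lambda_j\eta_n,z)$ has variance $\|\bar K\|_2^2+o(1)$. We apply (\ref{Bern}) on a net with $\eta_n^{-d}n^{o(1)}=n^{A^2/2+o(1)}$ elements, and then Lemma \ref{reduc}. This gives, almost surely and uniformly in $z$,
\begin{equation}\label{avg}
\Big|\sum_jw_jE_m(\lambda_j,z)\Big|\le|\beta(z)|\sum_jw_j\lambda_j^2+As(z)\|\bar K\|_2+o(1).
\end{equation}
By (\ref{mix}) and the compactness of $H$, there are finitely many measures such that, at each $z$, one of them makes the right side at most $\Gamma+\e+o(1)$. If the corresponding numbers $E_m(\lambda_j,z)$ have the same sign, one of them obeys this bound in absolute value. Otherwise $E_m(\cdot,z)$ changes sign on a fixed compact subinterval of $(0,\infty)$, and by Lemma \ref{reduc} it comes within $o(1)$ of zero. This proves the outer bound.

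If $\kappa_K=\|K\|_2$, point masses suffice in (\ref{mix}). Then (\ref{avg}) proves the last assertion of the theorem.

\subsection{Inner bounds}

We may suppose that $\Gamma>0$. After replacing $Y$ by $-Y$ if necessary, choose a closed cube $R\subset H$ and $\beta_0,s_0>0$ such that $\beta>\beta_0$ and $s\ge s_0$ on $R$, with $\Gamma_0:=\Gamma(\beta_0,s_0)$ as near to $\Gamma$ as we wish. By (\ref{upper}) there is a constant $\lambda_0$ such that eventually
\begin{equation}\label{large}
E_m(\lambda,z)\ge\Gamma_0\qquad\text{for all }z\in R\text{ and }\lambda_0\le\lambda\le\mh_m/\eta_m.
\end{equation}
It remains to treat $[h_m,\lambda_0\eta_m]$. We use Section \ref{P2} with $\mh_n$ replaced by $\lambda_0\eta_n$, and write $\lambda(t):=\lambda_0e^{-t}$.

\subsubsection{Step 1: choice of a barrier}

Write the norm in (\ref{mix}) as a maximum over the unit ball of $L^2(\R^d)$, which is weakly compact. The resulting expression is affine in each argument, and weakly continuous on the ball. By the minimax theorem there is $\chi$ with $\|\chi\|_2\le1$ and
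\[\beta_0\lambda^2+As_0\langle K_\lambda,\chi\rangle\ge\Gamma_0\qquad\text{for all }\lambda>0.\]
Since $K\ge0$, we may replace $\chi$ by $|\chi|$. The function $\varphi(t):=\lambda(t)^{d/2}\langle K_{\lambda(t)},\chi\rangle/\|K\|_2$ is then nonnegative. It equals $\langle e_t,\lambda_0^{d/2}\chi(\lambda_0\cdot)\rangle$, so $\|\varphi\|_\HH\le1$. For small $\e>0$ define
\[\ell(t):=\e+(1-\e)\sqrt{\log n}\;\frac{\lambda(t)^{d/2}\big(\Gamma_0-\beta_0\lambda(t)^2\big)_+}{s_0\|K\|_2}.\]
We have $\e\le\ell\le\e\varphi_T+(1-\e)A\sqrt{\log n}\,\varphi$ on $[0,T]$, and the Lipschitz constant of $\ell$ is $O(\sqrt{\log n})$. So $\ell$ is a barrier. For large $n$ it is at most $2\e$ on $[L,T]$.

\subsubsection{Step 2: end of the proof of Theorem \ref{T4}}

Since $K$ is nonincreasing along rays, for $t\ge0$ we have
\[\rho(t)=\rho(-t)=e^{-dt/2}\|K\|_2^{-2}\int K(u)K(e^{-t}u)\,du\ge e^{-dt/2}.\]
Slepian's inequality and Section \ref{ex}, with $\nu=1$, give $\theta(0)\le d/2$. By continuity, $\theta(2\e)<d$ for small $\e$. As $\rho\ge0$, Slepian's inequality also gives $\pi(J\cup J')\ge\pi(J)\pi(J')$. For $\tau\ge2L$ it follows that
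\[\pi[0,T]\ge\pi[0,\tau-L]\;Q(L,2\e)\;\pi[\tau,T].\]
Since $Q(L,2\e)=n^{-o(1)}$, the first condition in (\ref{cond}) holds.

Next, fix a large $M$ and use (\ref{CM1}) and (\ref{ball}) on $[0,L]$, with the shift $(1-\e)A\sqrt{\log n}\,\varphi+(M+\e)\varphi_L$. Because $\|\varphi_L\|_\HH^2=O(L)$, this gives $\pi[0,L]\ge n^{-(1-\e)^2d/(d+4)-o(1)}$. Hence
\[\pi[0,\tau]\ge\pi[0,L]\,Q(\tau,2\e)\ge n^{-(1-\e)^2d/(d+4)-o(1)}e^{-d\tau}.\]
On the other hand $h(\tau)^d=n^{-d/(d+4)+o(1)}e^{-d\tau}$. So the second condition in (\ref{cond}) holds as well.

By Lemmas \ref{tree} and \ref{reduc}, almost surely for all large $m$ there is $z\in R$ with the following property. For every $h=\lambda\eta_m\in[h_m,\lambda_0\eta_m]$ we have $V_m(h,z)\ge\ell(t)-\e\ge0$, for some $t\in\TT$ with $\lambda(t)/\lambda=1+O(\delta_n)$. At this point $z$, uniformly in these $\lambda$,
\[E_m(\lambda,z)\ge\beta_0\lambda^2+(1-\e)(\Gamma_0-\beta_0\lambda^2)_+-o(1)\ge(1-\e)\Gamma_0-o(1).\]
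Together with (\ref{large}) and (\ref{NW}), this bounds the lower limit in Theorem \ref{T4} from below by $(1-\e)\Gamma_0$. Let $\e\to0$ and $\Gamma_0\to\Gamma$.\hfill$\Box$

\section{Proof of Corollary \ref{C2}}\label{PEL}

Let $r(C,z):=\PP(Y\in C\mid Z=z)$ and $\sigma^2:=r(C,z)(1-r(C,z))$. Take $F_{C,z}:=(1_C-r(C,z))/\sigma$, so that $\Delta(C,z)=1$. Put $S_1:=\sum_{i\le n}\xi_i$, $S_2:=\sum_{i\le n}\xi_i^2$ and $\varsigma^2:=nh^df_Z(z)\sigma^2\|K\|_2^2$. In this section $n$ is any sample size, and all estimates are almost sure and uniform in $C,h,z$.

By H\"older continuity, $m(C,h,z)-r(C,z)=O(n^{-c})$. Since $\E\xi_i=0$, the bound (\ref{upper}) for the constant function gives $S_1/\varsigma=V_n(C,h,z)+o(1)$. Apply Fact \ref{Tal} to the functions $1_C(y)K^2((x-z)/h)$ and $K^2((x-z)/h)$, divided by $\sqrt{nh^d}$. With $(Hf)$, this gives $S_2=\varsigma^2(1+o(1))$. In particular $S_1/S_2\to0$, by (\ref{upper}).

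The $\xi_i$ are bounded. So, for $|\lambda|\le3|S_1|/S_2$,
\[\sum_i\log(1+\lambda\xi_i)=\lambda S_1-(1+o(1))\lambda^2S_2/2.\]
If $S_1\ne0$, this concave function of $\lambda$ vanishes at $0$ and is negative at both ends of the interval. Its maximum is therefore attained inside. By Lagrange duality (Owen, 2001), that maximum is $-\log\mathcal R_n$. Hence
\[-2\log\mathcal R_n(C,h,z)=(1+o(1))\frac{S_1^2}{S_2}=(1+o(1))\big(V_n(C,h,z)+o(1)\big)^2,\]
which is also true when $S_1=0$. Theorem \ref{T2}(ii) completes the proof.\hfill$\Box$

\end{document}
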